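# Minimax Estimation from Pairwise Interactions When Most Instrumental Variables Are Invalid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactions between candidate instruments can identify a causal effect even if some candidates act directly on the outcome. When it is known only that $\gamma$ of $K$ candidates are valid, existing g-estimators need interactions of order at least $K-\gamma+1$. We determine how accurately the effect can be estimated from pairwise interactions, when the valid instruments form a fixed minority and the direct effects of the others are unrestricted. For dense pairwise interactions of known pattern and overall strength $\tau$, and $n\ge K^2\log K$ observations, the minimax error has exact order
$$\min\left\{1,\ \frac{(K/n)^{1/2}}{\tau\log K}\right\}.$$
Not knowing which instruments are valid therefore multiplies the required sample size by a factor of order $K/\log^2K$. The rate is attained in polynomial time, without selecting instruments. The lower bound holds however strong the main effects of the instruments are.

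## 1 Introduction

Mendelian randomization uses genetic variants as instrumental variables (IVs) to learn the effect of an exposure on an outcome despite unmeasured confounding (Davey Smith and Ebrahim, 2003). A variant serves this purpose if (a) it predicts the exposure, (b) it is unrelated to the confounders, and (c) it acts on the outcome only through the exposure. Because pleiotropy is common, conditions (b) and (c) may fail for most of the variants in a study.

A large literature allows such failures, mainly under linear models; see Kang et al. (2024) for a review. Han (2008), Kang et al. (2016) and Windmeijer et al. (2019) assume that a majority of the instruments is valid, and Guo et al. (2018) that a plurality is. Kang et al. (2022) and Guo (2023) construct confidence sets that do not rely on correct selection.

The starting point of this paper is the union model of Sun et al. (2023), in which at least $\gamma$ of $K$ independent instruments are valid and the rest have arbitrary joint direct effects. They showed that the functions which are valid instruments for every choice of the valid set are spanned by the centered interactions of order at least $K-\gamma+1$. With 100 variants of which 30 are valid, their estimator needs a relevant interaction of order 71 or more. Zhang et al. (2025) obtained inference from low-order interactions by assuming additive direct effects, and Bu et al. (2026) developed this approach for survival outcomes. Guo et al. (2022) use a nonlinear exposure model, with direct effects confined to specified function spaces.

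This leaves open how much information pairwise interactions carry in the union model itself, where invalid instruments may interact in their effects on the outcome just as they do on the exposure. We answer the question up to constant factors for dense interactions. An oracle who knows the valid set has error of order $1/(\tau n^{1/2})$. Without the oracle, the best uniform error is larger by a factor of order $K^{1/2}/\log K$. A closed-form estimator comes within a factor $\log K$ of this rate, and a polynomial correction attains it. To our knowledge, neither the upper nor the lower bound was previously available.

The problem is a matrix analogue of estimating a common mean when some observations have shifted means (Kotekal and Gao, 2025), which requires a clean majority. It also differs from the corrupted random graphs of Acharya et al. (2022), where one corrupted endpoint spoils an edge. Here one valid endpoint protects it.

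## 2 Preliminaries

### 2.1 Data and notation

We observe $n$ independent copies of $(Y,A,\boldsymbol Z)$, where $Y$ is an outcome, $A$ is an exposure and $\boldsymbol Z\in\{0,1\}^K$ collects the candidate instruments. For $\alpha\subseteq\{1,\dots,K\}$, write $\boldsymbol Z_{-\alpha}=(Z_j:j\notin\alpha)$. The Euclidean and operator norms are both denoted by $\|\cdot\|$, the Frobenius norm and inner product by $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and the sample mean by $\widehat E_n$.

The positive constants $c,C,K_0$ may change from line to line. They depend only on the constants $\kappa,\mu_0,\bar w$ introduced below.

### 2.2 Causal model

As in Sun et al. (2023), the potential outcomes satisfy $Y(a',\mathbf z)-Y(a,\mathbf 0)=\beta^*(a'-a)+\psi(\mathbf z)$. The instruments in $\alpha$ are valid if neither $\psi(\boldsymbol Z)$ nor $E\{Y(0,\mathbf 0)\mid\boldsymbol Z\}$ depends on them. This implies
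$$E(Y-\beta^*A\mid\boldsymbol Z)=E(Y-\beta^*A\mid\boldsymbol Z_{-\alpha}).\tag{1}$$
Conversely, every law satisfying (1) arises from such a causal model. One takes $\psi$ to be the right side of (1) minus its value at $\mathbf 0$, and sets $Y(a,\mathbf z)=Y+\beta^*(a-A)+\psi(\mathbf z)-\psi(\boldsymbol Z)$.

Fix $\kappa\in(0,1)$ and let $\gamma=\lceil\kappa K\rceil$.

**Assumption 1.** Equation (1) holds for an unknown set $\alpha$ of size $\gamma$. Moreover $|\beta^*|\le1$, $E(Y^4)\le1$ and $E(A^4)\le1$.

**Assumption 2.** The $Z_j$ are independent, with known means $\mu_j\in[\mu_0,1-\mu_0]$ for some $\mu_0>0$.

Let $X_j=(Z_j-\mu_j)/\{\mu_j(1-\mu_j)\}^{1/2}$.

**Assumption 3.** For $j\ne l$, $E(AX_jX_l)=\tau w_{jl}/K$. Here $\tau>0$ is unknown, and the weights $w_{jl}=w_{lj}$ are known and satisfy $1\le|w_{jl}|\le\bar w$.

The variance of the exposure explained by pairwise interactions is thus of order $\tau^2$. Assumption 3 does not restrict main effects or higher-order interactions. It holds with constant weights whenever the instruments are identically distributed and $E(A\mid\boldsymbol Z)$ is symmetric with a nonzero pairwise coefficient, as in the main simulation design of Sun et al. (2023). Section 4 treats unknown weights.

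### 2.3 Prior work on estimation from interactions

The g-estimator of Sun et al. (2023) uses the moment conditions
$$E\Big\{(Y-\beta^*A)\prod_{j\in I}X_j\Big\}=0,\qquad |I|>K-\gamma.\tag{2}$$
If $E(A\mid\boldsymbol Z)$ is quadratic and $\gamma\le K-2$, these conditions carry no information about $\beta^*$. They can be almost uninformative even when interactions of every order are present.

**Example 1.** The log-linear model $E(A\mid\boldsymbol Z)=c_1\prod_j(1+c_2X_j/K^{1/2})$ satisfies Assumption 3 with $w_{jl}=1$ and $\tau=c_1c_2^2$ for every $K$. The interactions in (2) explain a variance of at most $c_1^2\sum_{i>K-\gamma}c_2^{2i}/i!$, which vanishes faster than exponentially in $K$.

Under additive direct effects, (2) also holds for all pairs (Zhang et al., 2025). Under Assumption 1 it can fail for every pair of invalid instruments, so pooling all pairs is inconsistent in general.

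## 3 Identification and minimax estimation with invalid instruments

### 3.1 Framework

Let $B=B(\boldsymbol Z)$ be the symmetric $K\times K$ matrix with entries
$$B_{jl}=\frac{X_jX_l}{w_{jl}}\quad(j\ne l),\qquad B_{jj}=\frac1{K-1}\sum_{l\ne j}B_{jl}.$$
Define $M=E(YB)$ and $\theta^*=\tau\beta^*$. Let $v=K^{-1/2}(1,\dots,1)^{\mathrm T}$ and $u_\alpha=K^{1/2}\mathbf 1_\alpha/\gamma$, where $\mathbf 1_\alpha$ is the indicator vector of $\alpha$.

Assumption 3 gives $E(AB)=\tau vv^{\mathrm T}$. Thus $\tau$ is easily estimated, and the task is to estimate $\theta^*$. If $j\in\alpha$ and $l\neq j$, then (1) and independence give $E\{(Y-\beta^*A)X_jX_l\}=0$. Every entry in row $j$ of $M$ therefore equals $\theta^*/K$, and
$$Mu_\alpha=\theta^*v,\qquad v^{\mathrm T}u_\alpha=1,\qquad\|u_\alpha\|^2\le1/\kappa.\tag{3}$$

An oracle can estimate $\theta^*$ by $\widehat E_n(Yu_\alpha^{\mathrm T}Bv)$, whose variance is at most $C/n$ by Lemma 1 of the Supplementary Material. Our estimator uses only the existence of a vector satisfying (3).

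### 3.2 Identification and minimax bound

Let $\mathrm i$ denote the imaginary unit.

**Proposition 1.** Suppose Assumptions 1–3 hold. For every real symmetric matrix $M'$ and every $s>0$,
$$\left|\frac1{v^{\mathrm T}(M'-\mathrm is I)^{-1}v}-\theta^*\right|\le\frac{(\|M'-M\|+s)^2}{\kappa s}.$$
In particular, $\beta^*=\tau^{-1}\lim_{s\downarrow0}\{v^{\mathrm T}(M-\mathrm isI)^{-1}v\}^{-1}$.

This formula involves neither $\alpha$ nor $\gamma$. It is a regularized version of the classical expression for the value of a completely mixed matrix game (Shapley and Snow, 1950).

Our main results concern the rate
$$\rho_n=\min\left\{1,\ \frac{(K/n)^{1/2}}{\tau\log K}\right\}.$$

**Theorem 1.** Let $n\ge K\ge K_0$. Under Assumptions 1–3, the estimator $\widehat\beta$ of Section 3.3 satisfies
$$\Pr(|\widehat\beta-\beta^*|>C\rho_n)\le K^{-1/3}.$$

**Theorem 2.** Let $\kappa<1/2$, $K\ge K_0$ and $n\ge K^2\log K$. Fix any law of $(A,\boldsymbol Z)$ that satisfies Assumptions 2 and 3 and $E(A^4)\le1$, and for which $E(A\mid\boldsymbol Z)$ has no interactions of order three or more. For every estimator $\widetilde\beta$, which may depend on this law, there is a conditional law of $Y$ satisfying Assumption 1 under which
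$$\Pr(|\widetilde\beta-\beta^*|\ge c\rho_n)\ge1/4.$$

In the setting of Theorem 2, with $K\to\infty$, a uniformly consistent estimator therefore exists if and only if
$$\frac{n\tau^2\log^2K}{K}\to\infty.$$
The quantity $n\tau^2/K$ is the order of the first-stage noncentrality of all the interactions involving any one instrument. It may tend to zero while consistent estimation remains possible.

**Remark 1.** Theorem 2 allows arbitrary main effects, so strong instruments in the usual sense do not help. This would fail for $\kappa>1/2$, where the median of the main-effect ratio estimators is available. Theorem 1 does not contradict the efficiency theory of Sun et al. (2023), which concerns regular, asymptotically linear estimators defined by (2).

**Remark 2.** Theorem 2 cannot be proved by comparing two valid sets. If either $\alpha$ or $\alpha'$ is valid, then $u_\alpha^{\mathrm T}Mu_{\alpha'}=\theta^*$, and the oracle rate is attainable.

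The proof instead gives each instrument a chain of about $\log K$ latent features. Each feature interacts, in the outcome, with the adjacent features of the other instruments. The two hypotheses on $\beta^*$ differ only at the far end of the chain, and information about the features decays geometrically along it. To establish this decay we adapt Latała's argument for spin glasses (Talagrand, 2011, Section 1.4). Related fixed-point equations and overlap bounds for spiked matrices appear in Lelarge and Miolane (2019) and El Alaoui et al. (2020).

### 3.3 Estimation via a resolvent and a polynomial correction

Let $\sigma=C_0(K/n)^{1/2}$, where $C_0$ is the constant of Lemma 1, and let $\ell=6/\kappa$. Let $m$ be the largest odd integer not exceeding $(\log K)/16$. Define the polynomials
$$f(x)=\frac{\sin(m\arcsin x)}{mx},\qquad g(x)=\frac{1-f(x)}x.$$
Write $[Y]$ for $Y$ clipped at $\pm(n/K)^{1/2}$.

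*Step 1.* Let $\widehat M_0$ be the mean of $[Y]B$ over the first $\lfloor n/2\rfloor$ observations. Set
$$\widehat\theta_0=\operatorname{Re}\big[\{v^{\mathrm T}(\widehat M_0-\mathrm i\sigma I)^{-1}v\}^{-1}\big].$$

*Step 2.* Set $H=\widehat M_0-\widehat\theta_0vv^{\mathrm T}$, $P=(I+H^2/\sigma^2)^{-1/2}$ and $\tilde v=Pv$. The remaining observations are used to learn about the matrix
$$N=P(M-\widehat\theta_0vv^{\mathrm T})P/(2\sigma).$$

*Step 3.* For each $d=1,\dots,2m$, divide the remaining observations into $d$ folds of size at least $n/(4d)$. Let $N_i$ be $N$ with $M$ replaced by the mean of $YB$ over fold $i$. Estimate $\phi_d=\tilde v^{\mathrm T}N^d\tilde v$ by
$$\widehat\phi_d=\frac1{d!}\sum_\pi\tilde v^{\mathrm T}N_{\pi(1)}\cdots N_{\pi(d)}\tilde v,$$
where the sum is over all permutations. The quantities
$$q=\tilde v^{\mathrm T}g(N)\tilde v,\qquad r=\tilde v^{\mathrm T}f(N)^2\tilde v$$
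are linear combinations of the $\phi_d$, and $\phi_0$ is known. Substitution gives estimates $\widehat q$ and $\widehat r$.

*Step 4.* Set $\widehat b=1/\widehat q$ if $\widehat r\le1/(8\ell^2)$ and $\widehat q\neq0$, and $\widehat b=0$ otherwise. Let $\widehat\theta=\widehat\theta_0+2\sigma\widehat b$ and $\widehat\tau=\widehat E_n(Av^{\mathrm T}Bv)$. Take $\widehat\beta$ to minimize $|\widehat\theta-\beta\widehat\tau|$ over $\beta\in[-1,1]$.

Step 1 alone estimates $\theta^*$ to within $4\sigma/\kappa$ with high probability, and does not require knowledge of $\kappa$. Step 2 shrinks large direct effects to the noise level while preserving the structure of (3). Steps 3 and 4 gain the factor $\log K$.

The sum in Step 3 need not be enumerated. With $z_\emptyset=\tilde v$ and $z_I=|I|^{-1}\sum_{i\in I}N_iz_{I\setminus\{i\}}$, we have $\widehat\phi_d=\tilde v^{\mathrm T}z_{\{1,\dots,d\}}$. Since $2^d\le K$, the procedure runs in polynomial time.

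Unbiased estimation of an approximating polynomial goes back to Lepski et al. (1999) and Cai and Low (2011). Kong and Valiant (2018) use it for matrix functionals. The recursion over subsets is that of color coding (Alon et al., 1995).

## 4 Extension to an unknown interaction pattern

Assumption 3 can be dropped at the cost of the logarithmic gain. Let $w_{jl}=w_{lj}\in\{-1,1\}$ be any signs chosen independently of the sample, and let $B^\circ$ be $B$ with its diagonal set to zero. Let $\mathcal U$ be the convex hull of $\{u_{\alpha'}:|\alpha'|=\gamma\}$, that is,
$$\mathcal U=\{x:\ v^{\mathrm T}x=1,\ 0\le x_j\le K^{1/2}/\gamma\}.$$
Form $\widehat M^Y$ and $\widehat M^A$ from $[Y]B^\circ$ and $[A]B^\circ$ as in Step 1, and define
$$V(\beta)=\max_{x\in\mathcal U}\min_{y\in\mathcal U}x^{\mathrm T}(\widehat M^Y-\beta\widehat M^A)y,\qquad\tau_w=\min_{x,y\in\mathcal U}x^{\mathrm T}E(AB^\circ)y.$$
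Each value of $V$ is computed by a linear program.

**Proposition 2.** Suppose Assumptions 1 and 2 hold, $n\ge K\geq 2$ and $\tau_w>0$. With probability at least $1-2e^{-K}$, every minimizer of $|V|$ over $[-1,1]$ is within $6\sigma/(\kappa\tau_w)$ of $\beta^*$.

For example, suppose only that the coefficients $\Gamma_{jl}=E(AX_jX_l)$, $j\neq l$, satisfy $|\Gamma_{jl}|\ge\tau/K$. If their signs are known and used as $w$, then $\tau_w\ge\tau(1-1/\gamma)$.

Otherwise, use the signs of sample means $\widehat\Gamma_{jl}$ from an independent sample of size $n$. Then $w_{jl}\Gamma_{jl}\ge|\Gamma_{jl}|-2|\widehat\Gamma_{jl}-\Gamma_{jl}|$, so the lower bound on $\tau_w$ decreases by at most $2\|\widehat\Gamma-\Gamma\|_F/\kappa=O_p(K/n^{1/2})$. The error $(K/n)^{1/2}/\tau$ is therefore attainable with no knowledge of the pattern when $n\tau^2/K^2\to\infty$.

## 5 Discussion

Pairwise interactions can replace both the majority rule and the interactions of very high order in (2), at a cost in sample size that is nearly linear in $K$. Theorem 2 shows that this cost is intrinsic. No selection procedure, however much computation it uses, can match the oracle uniformly.

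The results have several limitations. The logarithmic gain is asymptotic and its constants are not optimized, so Step 1 or Proposition 2 is the natural choice for moderate $K$. We have not studied finite-sample performance numerically. We assume independent instruments with known means. Finally, the exact rate remains open for $K\le n<K^2\log K$, for unknown interaction patterns, and for exposures with substantial interactions of higher order.

---

# Supplementary Material

## Proof of Proposition 1

Let $h=v^{\mathrm T}(M'-\mathrm isI)^{-1}v$. Then $\operatorname{Im}h=s\|(M'-\mathrm isI)^{-1}v\|^2>0$. Put $x=(M'-\mathrm isI)^{-1}v/h$ and $D=|1/h-\theta^*|$. Since $v^{\mathrm T}x=1$, equation (3) gives
$$1/h=u_\alpha^{\mathrm T}(M'-\mathrm isI)x=\theta^*+u_\alpha^{\mathrm T}(M'-M-\mathrm isI)x.$$
Also $s\|x\|^2=\operatorname{Im}h/|h|^2=-\operatorname{Im}(1/h)\le D$. Hence
$$D\le\kappa^{-1/2}(\|M'-M\|+s)(D/s)^{1/2},$$
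which is the claim. ∎

## Proof of Theorem 1

**Lemma 1.** Suppose Assumption 2 holds, $E(Y^4)\le1$, $|w_{jl}|\ge1$ and $n\ge K\ge2$. There is a constant $C_0$, depending only on $\mu_0$, such that:

(i) $\operatorname{var}(Y\langle G,B\rangle)\le C_0^2\|G\|_F^2$ for every matrix $G$;

(ii) $\|\widehat M_0-M\|\le C_0(K/n)^{1/2}$ with probability at least $1-e^{-K}$.

The same holds with $A$ in place of $Y$, or $B^\circ$ in place of $B$.

*Proof.* The variable $\langle G,B\rangle$ is a quadratic form in the independent, bounded, centered $X_j$. Its coefficient matrix has zero diagonal and Frobenius norm at most $2\|G\|_F$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) therefore gives
$$\{E|\langle G,B\rangle|^p\}^{1/p}\le Cp\|G\|_F\qquad(p\ge1).$$
Part (i) follows from the Cauchy–Schwarz inequality.

For (ii), fix a unit vector $x$, and put $U=x^{\mathrm T}Bx$ and $L=(n/K)^{1/2}$. The clipping bias satisfies $|E\{(Y-[Y])U\}|\le E(Y^2|U|)/L\le C/L$. For integers $p\ge2$,
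$$E|[Y]U|^p\le L^{p-2}E(Y^2|U|^p)\le p!\,C^pL^{p-2}.$$
By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), the sample mean of $[Y]U$ is within $C\{(K/n)^{1/2}+LK/n\}$ of its expectation, except with probability $2e^{-4K}$. A union bound over a $1/4$-net of the sphere, of size at most $9^K$, proves (ii). ∎

**Lemma 2.** Let $\|N\|\le1$ and $\|\tilde v\|\le1$. Let $N_i=N+E_i$ for $i=1,\dots,d$, where the $E_i$ are independent centered $K\times K$ matrices with $\operatorname{var}\langle G,E_i\rangle\le(d/K)\|G\|_F^2$ for all $G$. If $4d\le K^{1/2}$, then $\widehat\phi_d$ is unbiased for $\phi_d$ and has variance at most $2(2e)^d/K$.

*Proof.* Expand $\widehat\phi_d=\sum_{I\subseteq\{1,\dots,d\}}F_I$, where $F_I$ uses $E_i$ for $i\in I$ and $N$ otherwise. Then $F_\emptyset=\phi_d$, and the other terms are centered and uncorrelated.

Fix $I$ of size $p\ge1$ and relabel it as $\{1,\dots,p\}$. Grouping permutations by the positions that $I$ occupies shows that $F_I$ is an average of expressions
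$$\frac1{p!}\sum_\pi x^{\mathrm T}E_{\pi(1)}A_1E_{\pi(2)}\cdots A_{p-1}E_{\pi(p)}y,\tag{S1}$$
where $x,y,A_1,\dots,A_{p-1}$ are deterministic with norms at most one. Define an array indexed by $p$ pairs $(i_1,j_1),\dots,(i_p,j_p)$ by
$$\mathcal T=x_{i_1}(A_1)_{j_1i_2}\cdots(A_{p-1})_{j_{p-1}i_p}y_{j_p},$$
and let $\mathcal T^\pi$ be this array with the pairs taken in the order $\pi$. Then (S1) is the inner product of $p!^{-1}\sum_\pi\mathcal T^\pi$ with $E_1\otimes\cdots\otimes E_p$. By independence, the covariance operator of this tensor product has norm at most $(d/K)^p$. The second moment of (S1) is therefore at most
$$\Big(\frac dK\Big)^p\frac1{p!}\sum_\pi\langle\mathcal T,\mathcal T^\pi\rangle.$$

In $\langle\mathcal T,\mathcal T^\pi\rangle$, each index occurs in exactly one factor from each array. The sum over indices thus factorizes into two open chains, each at most one in absolute value, and a number of traces, each at most $K$. The matrices in a trace alternate between the two arrays. A trace of two matrices occurs exactly when $\pi$ lists some $h+1$ immediately after $h$, and every other trace contains at least four.

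Suppose $\pi$ breaks $e_0$ of the $p-1$ successions $(h,h+1)$. There are then $p-1-e_0$ traces of two matrices, and the remaining $2e_0$ matrices form at most $e_0/2$ traces. The number of such permutations is at most $\binom{p-1}{e_0}(e_0+1)!\le(2p)^{e_0}$. Hence
$$\sum_\pi|\langle\mathcal T,\mathcal T^\pi\rangle|\le K^{p-1}\sum_{e_0\ge0}(2p/K^{1/2})^{e_0}\le2K^{p-1}.$$
It follows that $E(F_I^2)\le2d^p/(p!K)\le2e^d/K$. Summing over $I$ completes the proof. ∎

We now prove the theorem. Condition on the first half of the sample, and suppose $\|\widehat M_0-M\|\le\sigma$. Proposition 1 gives $|\widehat\theta_0-\theta^*|\le4\sigma/\kappa$. Put $b=(\theta^*-\widehat\theta_0)/(2\sigma)$ and $\tilde u=P^{-1}u_\alpha$.

We have $\|P\|\le1$ and $\|PHP\|\le\sigma/2$. Moreover $Hu_\alpha=(\widehat M_0-M)u_\alpha+(\theta^*-\widehat\theta_0)v$ has norm at most $5\sigma/\kappa$, and $\|\tilde u\|^2=\|u_\alpha\|^2+\|Hu_\alpha\|^2/\sigma^2$. Together with (3), these facts give
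$$\|N\|\le1,\qquad N\tilde u=b\tilde v,\qquad\tilde v^{\mathrm T}\tilde u=1,\qquad\|\tilde u\|\le\ell,\qquad|b|\le\ell.$$
It follows that $\tilde u^{\mathrm T}f(N)\tilde v=1-bq$ and $bf(N)\tilde v=Nf(N)\tilde u$. Since $|xf(x)|\le1/m$ on $[-1,1]$,
$$|1-bq|\le\ell r^{1/2},\qquad|b|r^{1/2}\le\ell/m.\tag{S2}$$

By Lemma 1(i),
$$\operatorname{var}\langle G,N_i\rangle\le\frac{4d}n\cdot\frac{C_0^2\|PGP\|_F^2}{4\sigma^2}\le\frac dK\|G\|_F^2,$$
so Lemma 2 applies. Up to sign, $mxf(x)$ is the Chebyshev polynomial of degree $m$, whose absolute coefficients sum to at most $3^m$. The absolute coefficients of $g$, and those of $f^2$, thus sum to at most $9^m$. Hence $\widehat q$ and $\widehat r$ are unbiased, with standard deviations at most
$$9^m\{2(2e)^{2m}/K\}^{1/2}\le2^{1/2}e^{4m}K^{-1/2}\le2^{1/2}K^{-1/4}.$$
Except with probability $4m^2K^{-1/2}$, both errors are at most $1/m$. Work on this event, and take $K_0$ large enough that $m\ge16\ell^2$. There are two cases.

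If $\widehat r>1/(8\ell^2)$, then $r\ge1/(16\ell^2)$, and (S2) gives $|\widehat b-b|=|b|\le4\ell^2/m$.

If $\widehat r\le1/(8\ell^2)$, then $r\le3/(16\ell^2)$, so $|1-b\widehat q|\le\ell r^{1/2}+|b|/m\le1/2$. Thus $b\widehat q\ge1/2$, and by (S2),
$$|\widehat b-b|=\frac{|b|\,|1-b\widehat q|}{b\widehat q}\le2\Big(\ell|b|r^{1/2}+\frac{b^2}m\Big)\le\frac{4\ell^2}m.$$

In both cases $|\widehat\theta-\theta^*|\le8\sigma\ell^2/m\le C(K/n)^{1/2}/\log K$. By Lemma 1(i), $|\widehat\tau-\tau|\le(K/n)^{1/2}/\log K$ except with probability $C\log^2K/K$. The definition of $\widehat\beta$ gives
$$\tau|\widehat\beta-\beta^*|\le2|\widehat\theta-\theta^*|+2|\widehat\tau-\tau|,$$
and $|\widehat\beta-\beta^*|\le2$ always. The three exceptional probabilities sum to at most $K^{-1/3}$ for large $K$. ∎

## Proof of Theorem 2

We first construct a prior on the outcome coefficients. We then show that its last latent feature cannot be learned from a Gaussian matrix observation, and finally transfer this fact to the sample. The constants in Lemmas 3–6, other than $K_0$, are absolute.

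### Construction

Let $\epsilon=(1-2\kappa)/8$, and let $k\geq 2$ be the smallest power of two with $k\ge\log K$. For $0<a\le a_0$, where $a_0$ is a small absolute constant, put $\delta=a\epsilon^2/k$ and $t=a/k$.

Vectors in $\mathbb R^{k+1}$ are indexed by $0,\dots,k$, with basis $\mathbf e_0,\dots,\mathbf e_k$. Define $p\in\mathbb R^{k+1}$ by
$$p_0=1,\qquad p_l=\epsilon/k^{1/2}\quad(1\le l<k),\qquad p_k=\epsilon.$$
Let $J$ be the symmetric tridiagonal matrix with zero diagonal and $J_{l,l+1}=(-1)^l\delta/(p_lp_{l+1})$. Its entries are at most $a$ in absolute value, so $\|J\|\le2a$. Let
$$J_\pm=J\pm t\,\mathbf e_k\mathbf e_k^{\mathrm T},\qquad S=\operatorname{diag}\{(-1)^l\}.$$
Direct calculation gives $Jp=\delta\mathbf e_0-(\delta/p_k)\mathbf e_k$, since $k$ is even. As $tp_k=\delta/p_k$ and $J_-=-SJ_+S$,
$$J_+p=\delta\mathbf e_0,\qquad J_-Sp=-\delta\mathbf e_0.\tag{S3}$$

Partition $\{1,\dots,k\}$ into the dyadic blocks $\{2^i,\dots,2^{i+1}-1\}$ with $2^i<k$, and the final block $\{k\}$. For a block $I$, let $\varrho_I=\|p_I\|\le1$. Let $\zeta\in\mathbb R^k$ have independent blocks, with
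$$\zeta_I=\begin{cases}p_I&\text{with probability }1/(1+\varrho_I),\\-p_I/\varrho_I+(1+\varrho_I)^{1/2}W_I&\text{otherwise,}\end{cases}$$
where $W_I$ is standard normal on the orthogonal complement of $p_I$ in $\mathbb R^I$. Then
$$E(\zeta_I)=0,\qquad\operatorname{cov}(\zeta_I)=\varrho_I\,\mathrm{Id},\qquad\Pr\{(1,\zeta)=p\}\ge1-\sum_I\varrho_I\ge1-4\epsilon.$$

Each block is centered and sub-Gaussian with an absolute constant. By independence, $E\exp(x^{\mathrm T}\zeta)\le\exp(c_*\|x\|^2/2)$ for an absolute $c_*$. Let $\zeta'$ be an independent copy, and let $W$ be standard normal. Applying this bound to $\zeta$ and then to $\zeta'$ gives
$$E\exp(\zeta^{\mathrm T}G\zeta')\le E\exp(c_*^{1/2}W^{\mathrm T}G\zeta')\le E\exp(c_*^2\|G^{\mathrm T}W\|^2/2)\le\exp(c_*^2\|G\|_F^2)\tag{S4}$$
whenever $c_*^2\|G\|^2\le1/2$. Changing the signs of fixed coordinates of $\zeta$ preserves its mean, its covariance and these exponential bounds.

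For $j=1,\dots,K$, let $\eta_j=(-1)^j$. Draw independent vectors $\xi_j$, distributed as $(1,\zeta)$ if $\eta_j=1$ and as $S(1,\zeta)$ if $\eta_j=-1$. Let $\Xi$ be the matrix with rows $\xi_j^{\mathrm T}$, and put
$$\alpha_+=\{j:\eta_j=1,\ \xi_j=p\},\qquad\alpha_-=\{j:\eta_j=-1,\ \xi_j=Sp\}.$$
Let $\mathcal G$ be the event that $|\alpha_+|\ge\gamma$, $|\alpha_-|\ge\gamma$ and $\|\Xi\|\le C_1K^{1/2}$. Since $(1-4\epsilon)/2>\kappa$, the first two conditions hold with probability tending to one. So does the third for a large absolute $C_1$, by the sub-Gaussian bound and a net argument. Thus $\Pr(\mathcal G)\ge1/2$ for $K\ge K_0$.

Our prior is the law of $\Xi$ conditioned on $\mathcal G$.

### Information about one instrument

For a positive semidefinite matrix $\Lambda$, suppose we observe $\Lambda^{1/2}\xi_j$ plus standard normal noise, under the unconditioned law of $\xi_j$. Let $\xi,\xi'$ be conditionally independent draws from the posterior. Define $\Psi_j(\Lambda)=E(\xi\xi'^{\mathrm T})$. This matrix is positive semidefinite, is continuous in $\Lambda$, and has $(0,0)$ entry one.

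**Lemma 3.** There are $c,C$ such that the following hold when $\operatorname{tr}\Lambda\le c$.

(i) For $l$ in block $I$, $\Psi_j(\Lambda)_{ll}\le C\{\Lambda_{ll}+(\sum_{i\in I}\Lambda_{ii})^2\}$.

(ii) If $\|G\|\le c$, then $E\exp\langle G,\xi\xi'^{\mathrm T}-\Psi_j(\Lambda)\rangle\le\exp(C\|G\|_F^2)$.

*Proof.* Absorb the signs into $\zeta$. After the known contribution of coordinate 0 is subtracted, the observation is $y=\Omega\zeta+W$. Here $\Omega^{\mathrm T}\Omega=\bar\Lambda$ is the submatrix of $\Lambda$ on $\{1,\dots,k\}$. The likelihood ratio against pure noise is $L(\zeta)=\exp(y^{\mathrm T}\Omega\zeta-\zeta^{\mathrm T}\bar\Lambda\zeta/2)$.

Since $\zeta$ is centered, Jensen's inequality shows that the prior mean $\bar L$ of $L$ is at least $\exp(-\operatorname{tr}\Lambda/2)\ge1/2$. With $E_0$ denoting expectation under pure noise,
$$E_0\{L(\zeta)L(\zeta')\}=\exp(\zeta^{\mathrm T}\bar\Lambda\zeta').$$

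For (i), note that $\Psi_j(\Lambda)_{ll}=E\{E(\zeta_l\mid y)^2\}$. This can only increase if the other blocks are revealed. Doing so leaves the same problem for $\zeta_I$ and the submatrix $\Lambda_I$, in which
$$E\{E(\zeta_l\mid y)^2\}=E_0\big[\{E_\zeta(\zeta_lL)\}^2/\bar L\big]\le2E(\zeta_l\zeta_l'e^U).$$
Here $U=\zeta_I^{\mathrm T}\Lambda_I\zeta_I'$, for independent prior draws $\zeta,\zeta'$.

Now $E(\zeta_l\zeta_l')=0$. Because the covariance of the block is scalar, $E(\zeta_l\zeta_l'U)=\varrho_I^2\Lambda_{ll}$. By (S4), $U$ has subexponential norm at most $C\|\Lambda_I\|_F\le C\operatorname{tr}\Lambda_I$. Hölder's inequality then bounds the remainder by $E(|\zeta_l\zeta_l'|U^2e^{|U|})\le C(\operatorname{tr}\Lambda_I)^2$.

For (ii), the pair of posterior draws has density $E_0\{L(\zeta)L(\zeta')/\bar L\}\le2\exp(\zeta^{\mathrm T}\bar\Lambda\zeta')$ relative to independent prior draws. Split $\xi^{\mathrm T}G\xi'$ into its constant, linear and bilinear parts in $(\zeta,\zeta')$. Hölder's inequality, the sub-Gaussian bound and (S4) give
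$$E\exp(\xi^{\mathrm T}G\xi')\le C\exp(C\|G\|_F^2)\qquad(\|G\|\le c).\tag{S5}$$
Applying (S5) to $\pm cG/\|G\|_F$ shows that $\xi^{\mathrm T}G\xi'$ has subexponential norm at most $C\|G\|_F$. This proves (ii) when $\|G\|_F$ is below a small constant, and bounds the absolute mean by $C\|G\|_F$ in general. For larger $\|G\|_F$, this mean and the leading constant in (S5) can be absorbed into the exponent. ∎

**Lemma 4.** For $a\le a_0$ there is a positive semidefinite $Q$ such that, with $\Lambda=2JQJ$,
$$Q=\frac1K\sum_{j=1}^K\Psi_j(\Lambda),\qquad\operatorname{tr}Q\le2,\qquad\operatorname{tr}\Lambda\le34a^2,\qquad Q_{kk}\le\frac2K.$$

*Proof.* Let $\mathcal Q$ be the compact convex set of positive semidefinite matrices with $\sum_l4^lQ_{ll}\le2$. For $Q\in\mathcal Q$ we have $\Lambda_{ll}\le4a^2(Q_{l-1,l-1}+Q_{l+1,l+1})$, where entries out of range are zero. Hence $\sum_l4^l\Lambda_{ll}\le34a^2$.

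Every index in a block is less than twice the smallest index of that block. Therefore
$$\sum_{l\in I}4^l\Big(\sum_{i\in I}\Lambda_{ii}\Big)^2\le\Big(\sum_{i\in I}4^i\Lambda_{ii}\Big)^2.$$
By Lemma 3(i), $\sum_l4^l\Psi_j(\Lambda)_{ll}\le1+C\{34a^2+(34a^2)^2\}\le2$ for small $a_0$. The continuous map $Q\mapsto K^{-1}\sum_j\Psi_j(2JQJ)$ thus preserves $\mathcal Q$, and Brouwer's theorem gives a fixed point. Finally, $Q_{kk}\le2\cdot4^{-k}\le2/K$. ∎

### Information about all instruments

Draw $\Xi$ from the conditioned prior. For $s\in[0,1]$, suppose we observe the two matrices
$$(s/K)^{1/2}\,\Xi J\Xi^{\mathrm T},\qquad(1-s)^{1/2}\,\Xi\Lambda^{1/2},$$
with independent standard normal noise added to every entry. Let $\nu_s$ denote expectation over these data and over conditionally independent posterior draws $\Xi^1,\Xi^2,\dots$. Define
$$R^{ij}=(\Xi^i)^{\mathrm T}\Xi^j/K,\qquad T^{ij}=K\|R^{ij}-Q\|_F^2,$$
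and write $R=R^{12}$ and $T=T^{12}$.

**Lemma 5.** There is $\lambda_0>0$ such that $\nu_1(e^{\lambda_0T})\le e^{k^2}$ for $a\le a_0$ and $K\ge K_0$.

*Proof.* We first treat $s=0$. Let $\bar\nu_0$ be defined like $\nu_0$, but with the unconditioned prior. Under $\bar\nu_0$ the pairs of rows $(\xi_j^1,\xi_j^2)$ are independent across $j$. With $D=R-Q$, Lemmas 3(ii) and 4 give
$$\bar\nu_0\{\exp(K\langle G,D\rangle)\}\le\exp(C_2K\|G\|_F^2)\qquad(\|G\|\le c).$$
Let $\chi$ be the indicator that both draws lie in $\mathcal G$, in which case $\|D\|\le C_1^2+2$. Enlarge $C_2$ so that $(C_1^2+2)/(4C_2)\le c/2$. Put $d=(k+1)^2$ and
$$\mathcal I=\int_{\|G\|\le c}\exp(K\langle G,D\rangle-2C_2K\|G\|_F^2)\,dG.$$
The preceding bound gives $\bar\nu_0(\mathcal I)\le\{\pi/(C_2K)\}^{d/2}$.

The integrand is proportional to a normal density with center $D/(4C_2)$ and total variance $d/(4C_2K)$, which tends to zero. When $\chi=1$, at least half of its mass therefore lies in the domain of integration. Completing the square gives
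$$\mathcal I\ge\tfrac12\,\chi\,e^{T/(8C_2)}\{\pi/(2C_2K)\}^{d/2}.$$
With $\lambda_0=1/(32C_2)$, we obtain $\bar\nu_0(\chi e^{4\lambda_0T})\le2^{1+d/2}$.

To pass to the conditioned prior, let $\Pi$ be the unconditioned posterior probability of $\mathcal G$. Conditioning the prior multiplies the density of the data by $\Pi/\Pr(\mathcal G)$, and that of the pair of draws by $\chi/\Pi^2$. Applying the Cauchy–Schwarz inequality given the data, and then Jensen's inequality, yields
$$\nu_0(e^{2\lambda_0T})\le\frac{\{\bar\nu_0(\chi e^{4\lambda_0T})\}^{1/2}}{\Pr(\mathcal G)}\le2^{3/2+d/4}\le e^{k^2}.\tag{S6}$$

We next vary $s$. Under pure noise, the log likelihood ratios $\log L(\Xi)$ form a Gaussian process. Its mean is minus half its variance, and its covariance at $\Xi^i,\Xi^j$ is
$$c_s^{ij}=sK\operatorname{tr}\{JR^{ij}J(R^{ij})^{\mathrm T}\}+(1-s)K\operatorname{tr}\{\Lambda(R^{ij})^{\mathrm T}\}.$$
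Since $\Lambda=2JQJ$, the derivative in $s$ is
$$\dot c^{ij}=K\operatorname{tr}\{J(R^{ij}-Q)J(R^{ij}-Q)^{\mathrm T}\}-K\operatorname{tr}(JQJQ).\tag{S7}$$

Let $F=F(\Xi^1,\Xi^2)$ be continuous. Then $\nu_s(F)=E_0\{\Phi(L)\}$, where $\Phi(L)=\iint FL(\Xi^1)L(\Xi^2)\big/\int L$ and the integrals are against the prior. For a finitely supported prior, Gaussian integration by parts gives
$$\frac d{ds}E_0\{\Phi(L)\}=\frac12\sum_{\Xi,\Xi'}\dot c(\Xi,\Xi')\,E_0\left\{L(\Xi)L(\Xi')\frac{\partial^2\Phi}{\partial L(\Xi)\,\partial L(\Xi')}\right\}.$$
There is no first-order term, because the mean of $\log L$ is minus half its variance. Differentiating the quotient $\Phi$ twice yields
$$\frac d{ds}\nu_s(F)=\nu_s\{F\,(\dot c^{12}-\dot c^{13}-\dot c^{23}+\dot c^{34})\}.\tag{S8}$$
Our prior has bounded support, so (S8) extends to it by discretization, applied to the integrated form of the identity.

The constant term of (S7) cancels in (S8), and the other term is at most $4a^2T^{ij}$ in absolute value. For $i\ne j$, $T^{ij}$ has the same law as $T$. Expanding the exponential and applying Hölder's inequality to each term shows that $\nu_s(T^{ij}e^{\lambda T})\le\nu_s(Te^{\lambda T})$ for $\lambda\ge0$. Hence
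$$\frac\partial{\partial s}\nu_s(e^{\lambda T})\le16a^2\,\nu_s(Te^{\lambda T}).$$
Choose $a_0$ with $16a_0^2\le\lambda_0$. Then $s\mapsto\nu_s[\exp\{(2\lambda_0-16a^2s)T\}]$ is nonincreasing, and the lemma follows from (S6). ∎

Let $z$ be the last column of $\Xi$. Let $\mathbb Q_\pm$ be the law, under the conditioned prior, of
$$O_1=K^{-1/2}\,\Xi J\Xi^{\mathrm T}+W_1,\qquad O_2=\pm tK^{-1/2}zz^{\mathrm T}+W_2,$$
where $W_1$ and $W_2$ have independent standard normal entries.

**Lemma 6.** For $a\le a_0$ and $K\ge K_0$, the total variation distance between $\mathbb Q_+$ and $\mathbb Q_-$ is at most $1/4$.

*Proof.* Let $\mathbb Q_0$ be the law of $(O_1,W_2)$. The density $d\mathbb Q_\pm/d\mathbb Q_0$ is the posterior mean, given $O_1$, of the Gaussian likelihood ratio for $O_2$. Squaring and integrating over $W_2$ gives
$$1+\chi^2(\mathbb Q_\pm,\mathbb Q_0)=\nu_1\{\exp(t^2KR_{kk}^2)\}\le\exp(2t^2KQ_{kk}^2)\,\nu_1(e^{2t^2T}).$$
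Recall that $t=a/k$. By Jensen's inequality and Lemma 5,
$$\nu_1(e^{2t^2T})\le(e^{k^2})^{2t^2/\lambda_0}=e^{2a^2/\lambda_0}.$$
By Lemma 4, $2t^2KQ_{kk}^2\le8a^2$. For small $a_0$, each $\chi^2$ divergence is thus at most $1/16$. Each of $\mathbb Q_\pm$ is then within total variation distance $1/8$ of $\mathbb Q_0$. ∎

### Reduction to the sampling model

By hypothesis,
$$E(A\mid\boldsymbol Z)=h_0+\sum_jh_jX_j+\frac\tau K\sum_{j<l}w_{jl}X_jX_l,\qquad\sum_jh_j^2\le1.$$
Let $\mathsf X$ be the $n\times\binom K2$ design matrix whose rows are the observed vectors $(w_{jl}X_jX_l)_{j<l}$. These rows have squared norm at most $CK^2$, and $\|E(\mathsf X^{\mathrm T}\mathsf X)\|\le\bar w^2n$. The matrix Chernoff bound (Tropp, 2012) gives
$$\Pr(\|\mathsf X\|^2\ge y\bar w^2n)\le K^2(e/y)^{y\bar w^2n/(CK^2)}\qquad(y\ge e).$$
Since $n\ge K^2\log K$, there is $C_3$ such that $\Pr(\|\mathsf X\|^2>C_3n)\le1/4$.

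Put $\omega=(4C_3n)^{-1/2}$ and define
$$\Theta^\pm=\frac\omega{(2K)^{1/2}}\,\Xi J_\pm\Xi^{\mathrm T},\qquad\Delta=\frac{\omega\delta(K/2)^{1/2}}\tau.$$
Because $\delta=a\epsilon^2/k$ and $k<2\log K$, for any sufficiently small $c$ we can choose $a\le a_0$ so that $\Delta=c\rho_n$.

Under hypothesis $\pm$, draw $\Xi$ once from the conditioned prior, and generate the outcomes by
$$Y=\Delta\sum_j\eta_jh_jX_j+\sum_{j<l}\Theta^\pm_{jl}w_{jl}X_jX_l+\varepsilon/2,$$
where $\varepsilon$ is standard normal and independent of $(A,\boldsymbol Z)$.

Each resulting law satisfies Assumption 1 with $\beta^*=\pm\Delta$. Indeed, if $j\in\alpha_\pm$, then $\eta_j=\pm1$, and (S3) gives
$$\Theta^\pm_{jl}=\pm\omega\delta/(2K)^{1/2}=\beta^*\tau/K\qquad\text{for all }l.$$
No term of $E(Y-\beta^*A\mid\boldsymbol Z)$ then involves $X_j$, and $|\alpha_\pm|\ge\gamma$ on $\mathcal G$. Also $\|\Theta^\pm\|_F\le C(kK/n)^{1/2}$ on $\mathcal G$. The moment bounds for linear and quadratic forms therefore give
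$$\{E(Y^4)\}^{1/4}\le C\Delta+C(kK/n)^{1/2}+3^{1/4}/2\le1$$
for small $c$ and large $K$.

It remains to compare the two hypotheses. The entries of $\omega(O_1+O_2)/2^{1/2}$ above the diagonal form a vector with mean $(\Theta^\pm_{jl})_{j<l}$ and covariance $\omega^2I$, given $\Xi$. Draw the $n$ pairs $(A,\boldsymbol Z)$ from their fixed law. If $\|\mathsf X\|^2\le C_3n$, multiply this vector by $\mathsf X$, add independent normal noise with covariance $I/4-\omega^2\mathsf X\mathsf X^{\mathrm T}$, and add the main-effect term of $Y$.

This procedure is the same under both hypotheses, and it reproduces the conditional law of the $n$ outcomes. By Lemma 6, the two mixture laws of the sample are within total variation distance $1/4+1/4=1/2$.

An estimator with error less than $\Delta$ determines the sign of $\beta^*$. Under one of the two mixtures, its error is therefore at least $\Delta$ with probability at least $1/4$. The same then holds under some law in that mixture. ∎

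## Proof of Proposition 2

By Lemma 1(ii), with probability at least $1-2e^{-K}$ the matrices $\widehat M^Y$ and $\widehat M^A$ are within $\sigma$ of $E(YB^\circ)$ and $E(AB^\circ)$ in operator norm. Every $x\in\mathcal U$ satisfies $\|x\|^2\le1/\kappa$.

The symmetric matrix $E\{(Y-\beta^*A)B^\circ\}$ annihilates $u_\alpha\in\mathcal U$. Taking $x=u_\alpha$ in the definition of $V$ gives $V(\beta^*)\ge-2\sigma/\kappa$, and taking $y=u_\alpha$ gives $V(\beta^*)\le2\sigma/\kappa$.

For all $x,y\in\mathcal U$ we have $x^{\mathrm T}\widehat M^Ay\ge\tau_w-\sigma/\kappa$. Hence $V(\beta)-V(\beta')\ge(\beta'-\beta)(\tau_w-\sigma/\kappa)$ whenever $\beta<\beta'$. Any minimizer $\widetilde\beta$ of $|V|$ thus satisfies
$$|\widetilde\beta-\beta^*|(\tau_w-\sigma/\kappa)\le|V(\widetilde\beta)|+|V(\beta^*)|\le4\sigma/\kappa.$$
Since $|\widetilde\beta-\beta^*|\le2$, it follows that $\tau_w|\widetilde\beta-\beta^*|\le6\sigma/\kappa$. ∎
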